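\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\yy}{\mathsf{y}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The cost of IRK stage solves for linear wave equations with an inexact inner solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stage preconditioners for implicit Runge--Kutta (IRK) methods are usually analysed with exact inner solves but run with multigrid cycles. We treat a cycle as a black box that reduces the error of a real shifted elliptic system by a factor $\eta$. For the wave equation and the Gauss, Radau IIA and Lobatto IIIC methods with sufficiently many stages $s$, we prove that solving the stage equations to relative error $\eps\le 1/2$ takes $\Theta\big(s\log(s/\eps)/\log(1/\eta)\big)$ cycles in the worst case, for $1/s\le\eta\le1/2$. The lower bound covers all methods built from cycles for a fixed finite set of shifts, adaptive linear combinations, and a mesh-independent number of matrix products and exact mass solves. In this class, no preconditioner using $O(s)$ cycles of fixed quality gives iteration counts bounded in $s$. A similar law holds for all time integrators in the class.
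\end{abstract}

\paragraph*{MSC2020 class}
65F08, 65L06, 65M22, 65Y20

\section{Introduction and background}\label{sec:intro}
Outrata and Rani \cite{OR} analyse the Kronecker stage preconditioners used in \cite{RGHLO} for linear wave equations
\begin{equation}\label{eq:pde}
u_{tt}-\mathscr{L}u=f .
\end{equation}
Following \cite{GO}, they reduce the preconditioned stage matrix of an $s$-stage IRK method to a family of $s\times s$ matrices and estimate GMRES convergence from its spectrum. Their analysis inverts the diagonal blocks exactly. In computations each inversion is commonly replaced by one multigrid cycle \cite{Rana,CHL}. For the wave equation, the observed iteration counts are then insensitive to the mesh but grow with $s$ \cite{CHL}. One would like a preconditioner that costs $O(s)$ cycles and whose iteration count is independent of the mesh, the time step and $s$.

We show that no such preconditioner exists when the cycle is a black box, and we determine the optimal cost up to a constant factor. The rest of Section~\ref{sec:intro} fixes the setting and states the results. Section~\ref{sec:spec} gives the spectral information that we need, and Section~\ref{sec:prec} uses it to build a solver. Section~\ref{sec:lower} contains the main argument, a lower bound on the sensitivity to the inner solver. Section~\ref{sec:krylov} applies it to Krylov methods and time integrators.

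\subsection{Discretization and the stage equations}
Let $\mathscr L$ be self-adjoint and nonpositive. Discretizing \eqref{eq:pde} in space gives a symmetric positive definite mass matrix $M$ and a symmetric positive semidefinite stiffness matrix $E$, of size $N$. Singular $E$, as for Neumann conditions, is allowed. We take the time step $h_t$ as the unit of time, so $E$ contains the factor $h_t^2$. The square roots $\omega$ of the eigenvalues of $M^{-1}E$ are the \emph{frequencies}.

Let $A$, $b$, $c$ be the Butcher matrix, weights and nodes of the $s$-stage Gauss, Radau IIA or Lobatto IIIC method. After multiplication by the inverse mass matrix, the stage equations are
\begin{equation}\label{eq:stage}
\mathcal T\mathbf k=\mathbf f,\qquad \mathcal T=I-A\otimes L,\qquad L=\begin{bmatrix}0&I\\-M^{-1}E&0\end{bmatrix}.
\end{equation}
We measure displacements $u$, states $(u,v)$ and stage vectors by
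\[
\|u\|^2=u^T(E+M)u,\qquad \|(u,v)\|^2=\|u\|^2+v^TMv,\qquad \|\mathbf k\|^2=\sum_i b_i\|k_i\|^2 .
\]
The Euclidean norm is $\|\cdot\|_2$, and $\|u\|_K^2=u^TKu$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $\kappa_1,\kappa_2,\dots$ are positive absolute constants.

\subsection{Solving the stage equations with inexact solves}
A Kronecker preconditioner replaces $A$ in \eqref{eq:stage} by a real triangular matrix. Its diagonal blocks reduce to systems with $K_\gamma=\gamma^2M+E$, $\gamma>0$. A \emph{cycle of quality $\eta$} for the shift $\gamma$ is a symmetric matrix $B_\gamma$ with
\begin{equation}\label{eq:cycle}
(1-\eta)K_\gamma^{-1}\preceq B_\gamma\preceq(1+\eta)K_\gamma^{-1},
\end{equation}
or equivalently $\|I-B_\gamma K_\gamma\|_{K_\gamma}\le\eta$. Given a finite set $\mathcal G$ of shifts, an \emph{instance} consists of $M$, $E$ and cycles $B_\gamma$, $\gamma\in\mathcal G$, in any dimension $N$.

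A \emph{method} works with two kinds of vectors in $\mathbb R^N$: primal (solutions) and dual (loads). The blocks of its input and output are primal. It may
\begin{enumerate}
\item[(i)] form real linear combinations of available vectors of one kind;
\item[(ii)] apply $M$ or $E$ to a primal vector, or $M^{-1}$ to a dual vector, which changes the kind;
\item[(iii)] apply some $B_\gamma$, $\gamma\in\mathcal G$, to a dual vector, which gives a primal one.
\end{enumerate}
All choices and coefficients may depend on the instance and the input in any way. We require only that $\mathcal G$, a bound $p$ on the number of operations (ii), and a bound $n$ on the number of operations (iii) be fixed independently of the instance and the input. The \emph{cost} is $n$, so products and exact mass solves are free. The definition includes left, right and flexible GMRES with block preconditioners built from these operations, inner Krylov iterations of bounded length, and extrapolated initial guesses.

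Let $n_{\rm IRK}(s,\eps,\eta)$ be the least cost of a method that returns $\tilde{\mathbf k}$ with $\|\mathbf k-\tilde{\mathbf k}\|\le\eps\|\mathbf k\|$ for every instance and every $\mathbf f$.

\begin{theorem}\label{thm:irk}
There is $s_0$ such that, for each of the three families and all $s\ge s_0$, $0<\eps\le1/2$ and $1/s\le\eta\le1/2$,
\[
n_{\rm IRK}(s,\eps,\eta)\asymp\frac{s\log(s/\eps)}{\log(1/\eta)} .
\]
The lower bound holds for all $0<\eta\le1/2$. The upper bound is attained with the single shift $\gamma=2s$.
\end{theorem}

The obstruction is not specific to IRK methods. Take the final time as the unit of time, and consider the unforced equation with displacement $u_0$ and zero initial velocity. Suppose that the part of $u_0$ at frequencies above $\Omega$ has norm at most $\frac\eps4\|u_0\|$, so the relevant waves perform up to $\Omega/2\pi$ periods. The matrices may have arbitrarily high frequencies. Let $n_{\rm wave}(\Omega,\eps,\eta)$ be the least cost of a method that, for every instance and every such $u_0$, computes $\cos(\sqrt{M^{-1}E})u_0$ with error at most $\eps\|u_0\|$.

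\begin{theorem}\label{thm:wave}
There are $\Omega_0,\eps_1>0$ such that, for all $\Omega\ge\Omega_0$, $e^{-\Omega}\le\eps\le\eps_1$ and $1/\Omega\le\eta\le1/2$,
\[
n_{\rm wave}(\Omega,\eps,\eta)\asymp\frac{\Omega\log(\Omega/\eps)}{\log(1/\eta)} .
\]
\end{theorem}

The earlier results known to us are upper bounds. For fixed $s$, block preconditioners have condition numbers bounded independently of the mesh and the time step \cite{MNS,CHL}. Southworth et al.\ \cite{SKPD} treat general dissipative operators with exact real solves. They obtain the condition number $|\mu|/\Re\mu$ for each conjugate pair of eigenvalues $\mu,\bar\mu$ of $A^{-1}$, and its maximum grows with $s$. Smears \cite{Smears} obtains independence of the degree for symmetric parabolic problems. The theory of inexact Krylov methods \cite{SS} gives sufficient inner tolerances for particular algorithms. We know of no earlier lower bound on the number of cycles.

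The theorems are worst-case statements over all cycles satisfying \eqref{eq:cycle}. They do not exclude gains from further properties of a particular multigrid method, and they do not cover monolithic multigrid or complex shifts. We have not optimized the constants.

\section{Spectral analysis}\label{sec:spec}
We use the following facts from \cite[Sections IV.3--IV.5]{HW}. The weights are positive, $c_i\in[0,1]$, $\sum b_i=1$, $\sum b_ic_i=1/2$, and $Ac^{l-1}=c^l/l$ for $1\le l\le s-1$, with componentwise powers. Give $\mathbb C^s$ the norm $\|z\|^2=\sum b_i|z_i|^2$, and let $^*$ be the corresponding adjoint. By the $W$-transformation, $A+A^*$ is positive semidefinite of rank at most two. Finally, $\det(I-\theta A)$ is the Pad\'e denominator
\[
Q_j(\theta)=\sum_{l=0}^s\binom sl\frac{(2s-j-l)!}{(2s-j)!}(-\theta)^l ,
\]
with $j=0,1,2$ for Gauss, Radau IIA and Lobatto IIIC. Its zeros $\mu$ lie in the open right half-plane. By \cite{SV} they satisfy $0.278(2s-j)<|\mu|<2s-j+4/3$. We assume throughout that $s$ is large, so $s/2\le|\mu|\le3s$. Put
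\[
\chi_j(\theta)=-\frac{Q_j'(\theta)}{Q_j(\theta)}=\sum_\mu\frac1{\mu-\theta}.
\]

\begin{lemma}\label{lem:zeros}
The zeros of $Q_j$ satisfy $\Re\mu\gtrsim s^{1/4}$. Uniformly for real $\omega$, $\Re\chi_j(i\omega)\le\frac12+O(s^{-1/4})$.
\end{lemma}
\begin{proof}
Let $j=0$ and $q_s=s!/(2s)!$. The formula for the modulus of the spherical Hankel function \cite[\S10.49(iv)]{DLMF} reads
\[
F(\omega):=\frac{Q_0(i\omega)Q_0(-i\omega)}{q_s^2\omega^{2s}}=\sum_{l=0}^s\binom{2l}l\frac{(s+l)!}{(s-l)!}\,\omega^{-2l}.
\]
With $P(\theta)=Q_0(-\theta)$ we have $P/Q_0=e^\theta+O(\theta^{2s+1})$. Hence $P'Q_0-PQ_0'-PQ_0$, which has degree $2s$, is a multiple of $\theta^{2s}$. Comparing leading coefficients and dividing by $PQ_0$ gives
\begin{equation}\label{eq:phase}
2\Re\chi_0(i\omega)=1-1/F(\omega)\le1 .
\end{equation}

Fix $|\omega|>0$ and let $e_l=\frac{(s+l)!}{(s-l)!}(4/|\omega|^2)^l$. The ratio $\rho_l=e_{l+1}/e_l$ is proportional to $s(s+1)-l(l+1)$. Thus $\rho_{l'}/\rho_l\le\exp(-(l'-l)^2/(s^2+s))$ for $l<l'$. If $l_0$ maximizes $e_l$, multiplying these ratios gives $e_l\le e_{l_0}\exp(-\kappa_1s^{1/4})$ for $|l-l_0|\ge s^{3/4}$.

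Since $(2s+1)^{-1}\le4^{-l}\binom{2l}l\le1$, those terms of $F$ have total modulus $o(1)$ times that of the term $l_0$. If $|\arg\omega|\le s^{-3/4}/2$, the arguments of the other terms differ by at most $1$ from that of the term $l_0$. Then $F(\omega)\ne0$. So the zeros of $Q_0$ avoid this angle around the imaginary axis, and $\Re\mu\gtrsim s^{1/4}$.

Now assume the lemma for $j\in\{0,1\}$ and let $a=\min\Re\mu$. Comparing coefficients shows that $Q_{j+1}$ is a constant multiple of $Q_j+Q_j'=Q_j(1-\chi_j)$. We have
\[
\sum_\mu|\mu-i\omega|^{-2}\le\Re\chi_j(i\omega)/a\le1/a .
\]
Therefore $|\chi_j(x+i\omega)-\chi_j(i\omega)|\le1/9$ for $0\le x\le a/10$, and $Q_{j+1}$ has no zero in this strip. On the imaginary axis, $\chi_{j+1}=\chi_j+\chi_j'/(1-\chi_j)=\chi_j+O(1/a)$.
\end{proof}

Let $\gamma=2s$ and $C=(\gamma A-I)(\gamma A+I)^{-1}$. Then
\begin{equation}\label{eq:defect}
I-C^*C=2\gamma(I+\gamma A^*)^{-1}(A+A^*)(I+\gamma A)^{-1}=\Gamma^*\Gamma
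\end{equation}
for some $\Gamma:\mathbb R^s\to\mathbb R^2$. In particular, $\|C\|\le1$ and $\|\Gamma\|\le1$. Write $r(\theta)=(I-\theta A)^{-1}\mathbf 1$.

\begin{lemma}\label{lem:power}
We have $\|C^{81s}\|\le\exp(-\kappa_2s^{1/4})$, $\|A^{-1}\|\lesssim s^2$, and $\|(I-i\omega A)^{-1}\|\lesssim s$ for real $\omega$. Moreover, $\|r(i\omega)-e^{i\omega c}\|\to0$ as $s\to\infty$, uniformly for $|\omega|\le s/3$.
\end{lemma}
\begin{proof}
The eigenvalues of $C$ are $\zeta_\mu=(\gamma-\mu)/(\gamma+\mu)$. By Lemma~\ref{lem:zeros}, $1-|\zeta_\mu|\ge2\delta$ with $\delta\asymp s^{-3/4}$. At the point $\zeta=(\gamma-i\omega)/(\gamma+i\omega)$ of the unit circle,
\begin{equation}\label{eq:poisson}
\sum_\mu\frac{1-|\zeta_\mu|^2}{|\zeta-\zeta_\mu|^2}=\frac{\gamma^2+\omega^2}{2\gamma}\sum_\mu\frac{2\Re\mu}{|\mu-i\omega|^2}\le20s .
\end{equation}
Here we use Lemma~\ref{lem:zeros} for $|\omega|\le6s$, and $|\mu|\le3s$ otherwise.

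Let $\beta(\zeta)=\prod_\mu(\zeta-\zeta_\mu)/(1-\bar\zeta_\mu\zeta)$, so that $\beta(C)=0$. For $|\zeta|=1-\delta$ we have $|\zeta-\zeta_\mu|\ge\frac12\big|\zeta/|\zeta|-\zeta_\mu\big|$, and \eqref{eq:poisson} gives
\[
|\beta(\zeta)|^{-2}=\prod_\mu\Big(1+\frac{(1-|\zeta|^2)(1-|\zeta_\mu|^2)}{|\zeta-\zeta_\mu|^2}\Big)\le e^{160s\delta}.
\]
Also $\beta(\zeta)(\zeta-C)^{-1}=g(C)$, where $g(z)=(\beta(\zeta)-\beta(z))/(\zeta-z)$. Von Neumann's inequality gives $\|g(C)\|\le2/\delta$. By Cauchy's formula, $\|C^l\|\le(2/\delta)e^{-\delta(l-80s)}$, which proves the first bound.

It follows that $\sum_l\|C^l\|\lesssim s$. For $z=(\gamma+\theta)/(\gamma-\theta)$,
\[
(I-\theta A)^{-1}=\frac{2\gamma}{\gamma-\theta}(I-zC)^{-1}(I+\gamma A)^{-1}.
\]
Hence $\|(I-i\omega A)^{-1}\|\lesssim s^2/(s+|\omega|)$, which gives the next two bounds. Finally, the relations $Ac^{l-1}=c^l/l$ imply
\[
r(\theta)-\sum_{l<s}\frac{(\theta c)^l}{l!}=\frac{\theta^{s-1}}{(s-1)!}\big((I-\theta A)^{-1}-I\big)c^{s-1}.
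\]
For $\theta=i\omega$ and $|\omega|\le s/3$, both this vector and the Taylor remainder of $e^{\theta c}$ have norm $O(s(e/3)^s)$.
\end{proof}

\section{A preconditioner that attains the bound}\label{sec:prec}
Keep $\gamma=2s$, and put $S=2\gamma(\gamma-L)^{-1}$ and $Z=S-I$. Multiplying out gives
\begin{equation}\label{eq:factor}
\mathcal T=\big((I+\gamma A)\otimes S^{-1}\big)(I-C\otimes Z).
\end{equation}
This factorization underlies the splitting iteration of Chen \cite{Chen}, which uses $s$ solves per step. We combine it with the map $z\mapsto(\Gamma C^lz)_{l\ge0}$, which represents a contraction as part of a shift \cite{NF}. Each power of $C$ then costs only two solves. The low rank of $A+A^*$ is exploited in a different way in \cite{DM}.

The matrix $Z$ is a Crank--Nicolson step. If $(u',v')=Z(u,v)$, then $u^TEu+v^TMv$ is conserved and $\gamma(u'-u)=v+v'$. Hence $\|Z\|\le1+1/s$ and $\|S\|\le3$.

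The system $(\gamma-L)(u,v)=(f,g)$ is equivalent to $K_\gamma u=M(\gamma f+g)$ and $v=\gamma u-f$. Approximate $u$ by $\ell$ Richardson steps with $B_\gamma$, starting from zero, and compute $v$ from the approximation. The error $e$ in $u$ satisfies $\|e\|_{K_\gamma}\le\eta^\ell\gamma\|u\|$. The error in the pair satisfies $\|(e,\gamma e)\|^2\le2\|e\|_{K_\gamma}^2$. So we have applied
\[
\tilde S=(I+\Delta)S,\qquad\|\Delta\|\le2\gamma\eta^\ell .
\]
Take $\ell=\lceil5\log s/\log(1/\eta)\rceil$. Then $\|\Delta\|\le4s^{-4}$.

From here on we omit identity factors in Kronecker products. With $J=81s$, define $\mathcal R\mathbf f$ by
\begin{gather*}
\mathbf g=(I+\gamma A)^{-1}\mathbf f,\qquad x_J=0,\\
x_l=\tilde S(x_{l+1}+\Gamma C^l\mathbf g)-x_{l+1}\quad(l=J-1,\dots,0),\qquad
\mathcal R\mathbf f=\sum_{l<J}(\Gamma C^l)^*x_l .
\end{gather*}
Each $x_l$ consists of two states, so one application costs $2J\ell$ cycles.

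Let $\mathbf f=\mathcal T\mathbf k$ and $d_l=x_l-\Gamma C^l\mathbf k$. By \eqref{eq:factor}, $S\mathbf g=\mathbf k-ZC\mathbf k$. Substituting this gives
\[
d_l=(Z+\Delta S)d_{l+1}+\Delta\Gamma(C^l+C^{l+1})\mathbf k,\qquad d_J=-\Gamma C^J\mathbf k .
\]
The first $J$ powers of $Z+\Delta S$ are bounded by an absolute constant. Thus $\|d_l\|\lesssim(\|C^J\|+J\|\Delta\|)\|\mathbf k\|$. By \eqref{eq:defect}, the sum $\sum_{l<J}(\Gamma C^l)^*\Gamma C^l$ telescopes to $I-(C^J)^*C^J$, so
\[
\mathbf k-\mathcal R\mathcal T\mathbf k=(C^J)^*C^J\mathbf k-\sum_{l<J}(\Gamma C^l)^*d_l .
\]
Lemma~\ref{lem:power} bounds the right-hand side by $O(s^{-2})\|\mathbf k\|$. For large $s$ we obtain
\begin{equation}\label{eq:contract}
\|I-\mathcal R\mathcal T\|\le1/s .
\end{equation}
Richardson iteration with $\mathcal R$ therefore reaches relative error $\eps$ in at most $\log(s/\eps)/\log s$ steps. If $\eta\ge1/s$, then $\ell\le6\log s/\log(1/\eta)$. This proves the upper bound in Theorem~\ref{thm:irk}.

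\section{The sensitivity to the inner solver}\label{sec:lower}
We construct an instance on which the errors made by the cycles at different times of the propagation are orthogonal, so they cannot cancel one another. Jensen's formula then limits how small they can all be.

Several ingredients are borrowed. The instance is a pair of free semicircular operators \cite{VDN}. Arranging the output by prefixes and suffixes is the rank method of Nisan \cite{Nisan}. Jensen's formula is used as in Bode's sensitivity integral \cite{Bode}. An analogous logarithm is known for computation with noisy queries \cite{FRPU}.

Throughout this section $0<\eta\le1/2$, $\Omega\ge2$ and $E=I$.

\subsection{The hard instance}
Consider the binary tree whose vertices are the finite words in two letters $\xx,\yy$. On $\ell^2$ of the tree, let $X$ be the adjacency operator of the edges $\{w,\xx w\}$, and $Y$ that of the edges $\{w,\yy w\}$. Each set of edges is a union of disjoint paths, so $\|X\|,\|Y\|\le2$. Let $\xi$ be the unit vector at the empty word, and set
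\[
M=\Omega^{-2}(2I+X/2).
\]
The frequencies are the spectrum of $\omega(X)=\Omega(2I+X/2)^{-1/2}$ and lie in $[\Omega/\sqrt3,\Omega]$.

For every shift, $K_\gamma=\lambda_\gamma(I+\nu_\gamma X)$ with $\lambda_\gamma>0$ and $0<\nu_\gamma<1/4$. Define
\[
B_\gamma=\lambda_\gamma^{-1}(I+\nu_\gamma X+\sigma Y)^{-1},\qquad\sigma=\eta/8 .
\]
Then $(1-\eta/2)K_\gamma\preceq B_\gamma^{-1}\preceq(1+\eta/2)K_\gamma$, which implies \eqref{eq:cycle}. The same formulas, with $X,Y$ replaced by their compressions $X_D,Y_D$ to words of length at most $D$, define a finite instance.

Every function of $X$ maps $\xi$ to a vector supported on the words $\xx^a$. The same holds for $X_D$. So any entry of a computed solution at a word containing $\yy$ is an error. We call the Euclidean norm of these entries the \emph{leakage}.

\begin{lemma}\label{lem:hankel}
There are absolute constants $\Lambda_0,\eps_0,\kappa_3,\kappa_4>0$ with the following property. Let $\Lambda=\tau\Omega\ge\Lambda_0$ and $q=\lceil3\Lambda\rceil$, and suppose $\|\hat u-\cos(\tau\omega(X))\xi\|_2\le\eps_0$. Then the matrix $\mathcal H_0=[\hat u(\xx^{a+a'+1})]_{0\le a,a'<q}$ has at least $\kappa_3\Lambda$ singular values that are at least $\kappa_4$.
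\end{lemma}
\begin{proof}
Let $f_a$ be the entry of $\cos(\tau\omega(X))\xi$ at $\xx^a$. The sine transform diagonalizes $X$ on the path $\{\xx^a\}$. With $\psi(\vartheta)=(2+\cos\vartheta)^{-1/2}$, it gives
\[
\varphi(\vartheta):=\cos(\Lambda\psi(\vartheta))\sin\vartheta=\sum_{a\ge0}f_a\sin((a+1)\vartheta).
\]
The Hankel matrix $\mathcal H=[f_{a+a'+1}]_{0\le a,a'<q}$ therefore has norm at most $2\|\varphi\|_\infty\le2$.

We have $\psi'=\frac12\psi^3\sin\vartheta$, so $|\varphi'|\le\Lambda/2+1$. Also
\[
\int_0^\vartheta\varphi=\int_{\psi(0)}^{\psi(\vartheta)}2x^{-3}\cos(\Lambda x)\,dx=O(1/\Lambda).
\]
Parseval's identity and the Riemann--Lebesgue lemma give, for large $\Lambda$,
\[
\sum f_a^2=\tfrac12+o(1),\qquad\sum(a+1)^2f_a^2\le\Lambda^2,\qquad\sum(a+1)^{-2}f_a^2\lesssim\Lambda^{-2}.
\]
Hence, for a small absolute $\kappa_5$, the indices with $\kappa_5\Lambda<a+1<3\Lambda$ carry at least $1/4$ of the sum $\sum f_a^2$. For $1\le a\le q$, the entry $f_a$ occurs $a$ times in $\mathcal H$. So $\|\mathcal H\|_F^2\ge\kappa_6q$.

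Since $\|\mathcal H\|_2\le2$, at least $\kappa_6q/8$ singular values of $\mathcal H$ are at least $\sqrt{\kappa_6/2}$. Moreover $\|\mathcal H_0-\mathcal H\|_F^2\le q\eps_0^2$. By Mirsky's inequality, at most $8q\eps_0^2/\kappa_6$ singular values change by more than $\sqrt{\kappa_6/8}$. Take $\eps_0=\min(1,\kappa_6/12)$.
\end{proof}

\subsection{A determinant inequality}
A \emph{plain scheme} with $n$ cycles is a computation
\begin{equation}\label{eq:plain}
u_i=B_{\gamma_i}\sum_{l=0}^{i-1}(\alpha_{il}E+\beta_{il}M)u_l\quad(1\le i\le n),\qquad\hat u=\sum_{l=0}^nz_lu_l ,
\end{equation}
with arbitrary real coefficients. It uses no mass solves.

\begin{lemma}\label{lem:det}
Run a plain scheme on the infinite tree with $u_0=\xi$. Suppose that $\hat u$ satisfies the hypotheses of Lemma~\ref{lem:hankel} and has leakage at most $\eps\le1$. If $\Lambda_0$ is large enough, then
\[
n\log(8/\eta)\gtrsim\Lambda\log(\Lambda/\eps).
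\]
\end{lemma}
\begin{proof}
Let $\mathbf u(w)=(u_1(w),\dots,u_n(w))^T$. Multiplying the equations \eqref{eq:plain} by $I+\nu_{\gamma_i}X+\sigma Y$ gives
\[
\mathbb A\mathbf u=\mathbf h,\qquad\mathbb A=A_0\otimes I+A_1\otimes X+\sigma I_n\otimes Y .
\]
Here $A_0$ is unit lower triangular, $A_1$ is lower triangular with diagonal entries $\nu_{\gamma_i}$, and $\mathbf h$ is supported on the empty word and on $\xx$.

The operator $\mathbb A$ is block lower triangular. Its diagonal blocks $I+\nu_{\gamma_i}X+\sigma Y$ are at least $\frac38I$, so it is invertible. Let $G$ be the $n\times n$ block of $\mathbb A^{-1}$ at the empty word. It is lower triangular, with diagonal entries
\[
G_{ii}=\langle(I+\nu_{\gamma_i}X+\sigma Y)^{-1}\xi,\xi\rangle\in[1,8/3].
\]
The lower bound follows from Cauchy--Schwarz, because $\langle X\xi,\xi\rangle=\langle Y\xi,\xi\rangle=0$.

Let $w$ be a nonempty word. The words ending in $\xx w$ form a copy of the whole tree. This copy carries no source and is joined to the rest only by the edge $\{w,\xx w\}$. The restriction of $\mathbf u$ to it thus solves the system with operator $\mathbb A$ and source $-A_1\mathbf u(w)$ at the root. The same argument applies to $\yy w$. Therefore
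\[
\mathbf u(\xx w)=T_\xx\mathbf u(w),\quad\mathbf u(\yy w)=T_\yy\mathbf u(w),\qquad T_\xx=-GA_1,\quad T_\yy=-\sigma G .
\]
The matrix $T_\yy$ has spectral radius at most $1/6$, and
\begin{equation}\label{eq:detT}
|\det T_\yy|\ge\sigma^n .
\end{equation}

For $l\ge0$ let $\mathcal H_l=[\hat u(\xx^a\yy^l\xx^{a'+1})]_{0\le a,a'<q}$. With $z=(z_1,\dots,z_n)^T$, its entries are $z^TT_\xx^aT_\yy^lT_\xx^{a'}\mathbf u(\xx)$. For $l\ge1$, different triples $(a,l,a')$ give different words, all containing $\yy$. Hence
\begin{equation}\label{eq:leak}
\sum_{l\ge1}\|\mathcal H_l\|_F^2\le\eps^2 .
\end{equation}
Let $m=\lceil\kappa_3\Lambda\rceil$. Compress every $\mathcal H_l$ to the leading $m$ left and right singular vectors of $\mathcal H_0$. The compressed matrices have the form $UT_\yy^lV$, with $U\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{n\times m}$ independent of $l$. By Lemma~\ref{lem:hankel}, $|\det UV|\ge\kappa_4^m$.

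Consider
\[
W(\zeta)=\sum_{l\ge1}\zeta^lUT_\yy^lV=\zeta UT_\yy(I-\zeta T_\yy)^{-1}V .
\]
By \eqref{eq:leak}, the mean of $\|W\|_F^2$ over the unit circle is at most $\eps^2$. On the other hand, the rational function $W$ has the value $-UV$ at infinity. The Schur complement formula gives
\[
\Pi(\zeta):=\det(I-\zeta T_\yy)\det W(\zeta)=\det\begin{bmatrix}I-\zeta T_\yy&V\\-\zeta UT_\yy&0\end{bmatrix}.
\]
So $\Pi$ is a polynomial of degree $n$ with leading coefficient $\pm\det T_\yy\det UV$.

By Jensen's formula, the modulus of this coefficient is at most the geometric mean of $|\Pi|$ over the unit circle. The factor $\det(I-\zeta T_\yy)$ has geometric mean one. Also $|\det W|\le(\|W\|_F^2/m)^{m/2}$. Using \eqref{eq:detT} and the concavity of the logarithm, we find
\[
\sigma^n\kappa_4^m\le(\eps^2/m)^{m/2},\qquad\text{that is,}\qquad n\log\frac8\eta\ge m\log\frac{\kappa_4\sqrt m}{\eps}.
\]
Since $m\asymp\Lambda$, the lemma follows.
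\end{proof}

\subsection{Mass solves and adaptivity}
The tree has bounded frequencies, so a polynomial in $M^{-1}E$ would solve it without any cycles. We exclude this by adding a small component at very high frequencies. The same component controls the coefficients of an adaptive method.

\begin{lemma}\label{lem:reduce}
Fix $\mathcal G,n,p,\eta,\Omega$ and $\varrho,R,\eps>0$. There are a finite instance $\mathcal I''$, with $E=I$ and $M\preceq I$, and a vector $u''$ with $\|u''\|_2=\varrho$, such that the following holds for all large $D$.

Run any method with parameters $\mathcal G,n,p$ on the direct sum of the tree of depth $D$ and $\mathcal I''$, starting from $u_0=\xi\oplus u''$. If it produces a primal vector $\tilde u'\oplus\tilde u''$ with $\|\tilde u''\|_2\le R$, then some plain scheme with $n$ cycles on the infinite tree has $\|\hat u-\tilde u'\|_2\le\eps$.
\end{lemma}
\begin{proof}
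Let $u_1,\dots,u_n$ be the outputs of the cycles, adding dummy cycles if necessary. Since $E=I$, induction over the operations shows that
\begin{equation}\label{eq:laurent}
u_i=B_{\gamma_i}\sum_{l<i}\phi_{il}(M)u_l,\qquad\tilde u=\sum_{l\le n}\phi_l(M)u_l .
\end{equation}
Here $\phi_{il}$ and $\phi_l$ are Laurent polynomials with exponents in $[-p,1]$ and $[-p,0]$, respectively. Expanding gives $\tilde u=\Phi u_0$, where $\Phi$ lies in the finite-dimensional space spanned by the formal words
\begin{equation}\label{eq:word}
M^{a_l}B_{\gamma_l}M^{a_{l-1}}\cdots B_{\gamma_1}M^{a_0},\qquad l\le n,\quad\gamma_i\in\mathcal G,\quad-p\le a_i\le1 .
\end{equation}
Let $|\Phi|$ be the largest modulus of a coefficient. Let $\Phi_+$ be the result of deleting all words that contain a negative exponent. Deleting the negative powers from each Laurent polynomial in \eqref{eq:laurent} has exactly this effect. Thus $\Phi_+$ is computed by a plain scheme with $n$ cycles.

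Choose $h_*\le1$ with $\gamma^2h_*\le\eta/4$ for all $\gamma\in\mathcal G$. On $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, take
\[
M=\operatorname{diag}(h_0,\dots,h_n),\qquad B_\gamma=\beta_{\gamma,0}I+\sum_{i=1}^n\beta_{\gamma,i}(e_ie_{i-1}^T+e_{i-1}e_i^T),
\]
where $0<h_i\le h_*$, $|\beta_{\gamma,0}-1|\le\eta/4$, and $|\beta_{\gamma,i}|\le\eta/8$ for $i\ge1$. Then $I\preceq K_\gamma\preceq(1+\eta/4)I$ and $\|B_\gamma-I\|_2\le\eta/2$, so \eqref{eq:cycle} holds.

The entry $e_l^T\Phi e_0$ is a Laurent polynomial of bounded degree in these parameters. Its coefficient of
\[
\beta_{\gamma_1,1}\cdots\beta_{\gamma_l,l}\,h_0^{a_0}\cdots h_l^{a_l}
\]
is the coefficient of the word \eqref{eq:word} in $\Phi$, because $l$ tridiagonal factors can lead from $e_0$ to $e_l$ in only one way. By interpolation, this coefficient is bounded by a constant times the maximum of $\|\Phi e_0\|_2$ over a fixed finite product grid of parameters. If we scale the coordinate $h_i$ of the grid by $t\in(0,1]$, the same bound holds for $t^{a_i}$ times the coefficient.

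Let $\mathcal I''$ be the direct sum of the instances from the grid and from its $n+1$ scaled copies. Let $u''$ consist of equal multiples of $e_0$. The number of summands does not depend on $t$. Therefore $\|\Phi u''\|_2\le R$ implies
\[
|\Phi|\le R',\qquad|\Phi-\Phi_+|\le R't,
\]
with $R'$ independent of $t$ and $D$.

On the truncated trees, each word \eqref{eq:word} has norm bounded independently of $D$. Fix $t$ so small that $\|(\Phi-\Phi_+)\xi\|_2\le\eps/2$ there. As $D\to\infty$, the operators $M$ and $B_\gamma$ converge strongly to those of the infinite tree. Hence $\Phi_+\xi$ converges to its value $\hat u$ on the infinite tree, uniformly for $|\Phi|\le R'$.
\end{proof}

\section{Krylov methods and time integrators}\label{sec:krylov}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:irk}]
Assume first that $\eps\le\eps_1:=\eps_0/14$. Take $\Omega=s/3$, the instance of Lemma~\ref{lem:reduce}, and $\mathbf f=\mathbf 1\otimes(u_0,0)$.

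On a mode of frequency $\omega$, stage $i$ of the solution has displacement $\Re r_i(i\omega)u_0$ and velocity $-\omega\Im r_i(i\omega)u_0$. All frequencies are at least one, so the mode contributes at most $2\|r(i\omega)\|^2\|u_0\|_2^2$ to $\|\mathbf k\|^2$. By Lemma~\ref{lem:power}, $\|r(i\omega)\|$ is $1+o(1)$ on the tree and $O(s)$ everywhere. With $\varrho=s^{-2}$ we get $\|\mathbf k\|\le2$.

Let $\alpha_i$ be the Euclidean norm of the error in the computed displacement $\tilde u_i'\oplus\tilde u_i''$ of stage $i$. Then $\sum b_i\alpha_i^2\le4\eps^2$. Also $\|\tilde u_i''\|_2\le R:=3\max_ib_i^{-1/2}$. Let $\delta_i$ be the Euclidean distance between the tree part of the exact displacement and $\cos(c_i\omega(X_D))\xi$. By Lemma~\ref{lem:power}, $\sum b_i\delta_i^2\to0$ as $s\to\infty$, uniformly in $D$.

Since $\sum b_ic_i=1/2$, the stages with $c_i\ge1/4$ have total weight at least $1/3$. By Markov's inequality, one of them has $\alpha_i\le6\eps$ and $\delta_i\le\eps_0/4$. Apply Lemma~\ref{lem:reduce} to this stage. We obtain a plain scheme with $n$ cycles and leakage at most $7\eps$. Since $X_D\to X$ strongly, for large $D$ its output satisfies
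\[
\|\hat u-\cos(c_i\omega(X))\xi\|_2\le7\eps+\eps_0/2\le\eps_0 .
\]
Lemma~\ref{lem:det} with $\Lambda=c_is/3\ge s/12$ gives $n\log(8/\eta)\gtrsim s\log(s/\eps)$.

If $\eps_1<\eps\le1/2$, apply the method repeatedly to the residual, which is free to compute. After $\lceil\log_2(1/\eps_1)\rceil$ applications the relative error is at most $\eps_1$, and the first case applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
For the lower bound, use Lemma~\ref{lem:reduce} with $\varrho=\eps/8$ and $R=3$. On this instance $\|u\|_2\le\|u\|\le\sqrt2\|u\|_2$. So $u_0$ is admissible, and the Euclidean error of the method is at most $2\eps$. We obtain a plain scheme with leakage at most $3\eps$. For large $D$ its output is within $\eps_0$ of $\cos(\omega(X))\xi$. Lemma~\ref{lem:det} applies with $\Lambda=\Omega$.

For the upper bound, take one Gauss step with $s=\lceil3\Omega\rceil$ stages from $w_0=(u_0,0)$. With $\mathcal T\mathbf k=\mathbf 1\otimes w_0$, the result is
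\[
w_1=w_0+b^TA^{-1}(\mathbf k-\mathbf 1\otimes w_0).
\]
On a mode of frequency $\omega$, its displacement is $\cos(\phi(\omega))u_0$, where $e^{i\phi(\omega)}=Q_0(-i\omega)/Q_0(i\omega)$ and $\phi(0)=0$. By \eqref{eq:phase}, $\phi'=1-1/F$. The last term of $F$ shows that $F(\omega)\ge(s/\omega)^{2s}$. Hence
\[
|\phi(\omega)-\omega|\le\Omega\,3^{-6\Omega}\le\eps/4\qquad(0\le\omega\le\Omega).
\]
The higher frequencies contribute an error of at most $\frac\eps2\|u_0\|$.

Lemma~\ref{lem:power} gives $\|A^{-1}\|\lesssim s^2$ and $\|\mathbf k\|\lesssim s\|u_0\|$. Solving the stage equations to relative error $\eps s^{-4}$ therefore adds at most $\frac\eps4\|u_0\|$ to the error. Theorem~\ref{thm:irk} gives the stated cost.
\end{proof}

We can now answer the question posed in Section~\ref{sec:intro}.

\begin{corollary}
Let $s\ge s_0$ and $0<\eta\le1/2$. Consider a Krylov method for \eqref{eq:stage} that is a method in the sense of Section~\ref{sec:intro} and uses at most $\nu s$ cycles per iteration. If $m$ iterations from a zero initial guess halve the error for every instance and right-hand side, then
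\[
m\gtrsim\frac{\log s}{\nu\log(1/\eta)} .
\]
Conversely, if $\eta\le s^{-\alpha}$ with $0<\alpha\le1$, the preconditioner $\mathcal R$ uses $O(s/\alpha)$ cycles. GMRES for $\mathcal R\mathcal T$, in the norm $\|\cdot\|$, then reduces the preconditioned residual by a factor of at least $s^m$ in $m$ iterations.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:irk} with $\eps=1/2$. For the second, $\ell\le\lceil5/\alpha\rceil$, and we use \eqref{eq:contract} with the residual polynomial $(1-z)^m$.
\end{proof}

In this model, a stage-independent preconditioner with $O(s)$ inner solves thus exists precisely when the inner tolerance decreases at least like a fixed power of $1/s$. The GMRES bound does not involve an eigenbasis, so it includes the Neumann problem, for which \cite{OR} found the Kronecker-preconditioned matrices to be nondiagonalizable.

\end{document}
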